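\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{mathptmx, amsmath, amssymb, amsfonts, amsthm, enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ws}{\xrightarrow{w^*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nh}{\widehat{N}}

\begin{document}
\title[Normal Compactness and Directional Constraint Qualifications]
{Normal Compactness Is Necessary and Sufficient for Directional Constraint Qualifications in Asplund Spaces}
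\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines exactly when the finite-dimensional theory of directional constraint qualifications remains valid in Asplund spaces. We first prove that directional pseudo-normality and quasi-normality, with the sign condition imposed on the weak$^*$ limit multiplier, imply directional metric subregularity under directional normal compactness. We then prove the converse. For an arbitrary closed set in an arbitrary Asplund space, directional sequential normal compactness is equivalent to the validity, for all constraint mappings, of each of the following: the quasi-normality criterion, the first-order criterion for metric subregularity, the preimage rule for normal cones, and the Fritz John rule at limits of almost stationary points. A parallel theorem holds for a fixed mapping and variable sets. At local minimizers, in separable or reflexive Asplund spaces, the Fritz John rule characterizes normal compactness among subsmooth sets, but not among all closed sets.
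\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:model}
  \min_{x\in X}\quad f(x)\qquad\text{s.t.}\quad P(x)\in\Lambda
\end{equation}
with Asplund spaces $X$ and $Y$, a locally Lipschitz objective $f$, a continuous mapping $P:X\to Y$ and a closed set $\Lambda\subset Y$. We write $G(x):=P(x)-\Lambda$ and $\Omega:=P^{-1}(\Lambda)$.

Gfrerer \cite{G13} showed that a multiplier exists at a local minimizer as soon as $G$ is metrically subregular in one critical direction. In finite dimensions this hypothesis can be checked at the reference point. It holds if there is no nonzero abnormal directional multiplier \cite{G13}. More generally, it holds if no such multiplier has the sign of the constraint residuals at nearby points. The latter conditions are the directional pseudo-normality and quasi-normality of Bai, Ye and Zhang \cite{BYZ}. They descend from \cite{Hes,BO}; see also \cite{GYZ}, where $X$ is a Banach space and $Y$ is finite-dimensional.

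When $Y$ is infinite-dimensional, multipliers arise as weak$^*$ limits of unit functionals $y_k^*$, and two things can go wrong. The first is that the limit may be zero. Mao and Ye \cite{MY} call this the vanishing multiplier problem and exclude it, following \cite{G13}, by directional partial sequential normal compactness (PSNC). Hypotheses of this kind go back to \cite{BS} and are used throughout infinite-dimensional variational analysis \cite{Ioffe,M}. They are known to be necessary for metric \emph{regularity} \cite[Theorem~4.18]{M}. For subregularity criteria, calculus rules and multiplier rules, particular examples show that they cannot simply be deleted (see, e.g., \cite[Example~2.23]{M}). Such examples leave open whether a weaker hypothesis would do.

The second difficulty is that an inequality $\ip{y_k^*}{r_k}>0$ with moving residuals $r_k$ need not pass to the limit multiplier. For this reason, pseudo-normality is redefined in \cite{MY} with $y_k^*$ in place of its limit, and quasi-normality is considered only for $Y=\R^d$; see \cite[Remark~4.2]{MY}. The redefined condition can fail even for linear equations (Example~\ref{ex:linear}).

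We show that the second difficulty can always be overcome, and we characterize when the first can. The results are the following.
\begin{itemize}
\item Whenever a closed multifunction between Asplund spaces is not subregular in a direction, this is witnessed by a sequence whose residuals have the sign of the \emph{limit} multiplier, in every block of a given unconditional decomposition of $Y$ (Theorem~\ref{thm:sign}). Hence the criteria of \cite{BYZ} hold in their original form under directional normal compactness, also for infinitely many constraints (Theorem~\ref{thm:suff}).
\item The compactness hypothesis cannot be weakened. For every closed set $\Lambda$, directional sequential normal compactness (SNC) is necessary and sufficient for the subregularity criteria, for the preimage rule, and for the Fritz John rule at limit-stationary points to hold for all $P$ (Theorem~\ref{thm:main}). For a fixed Lipschitz mapping $P$, the criteria hold for all $\Lambda$ exactly when $P$ is directionally PSNC off one level set (Theorem~\ref{thm:map}).
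\item At local minimizers, the Fritz John rule characterizes SNC among subsmooth sets in weakly compactly generated Asplund spaces (Theorem~\ref{thm:subsmooth}). For pointwise constraint sets in $L^p$ and for complementarity sets, it fails for some smooth problem at every point and in every tangent direction (Theorem~\ref{thm:thin}). However, there is a closed set that obeys the rule everywhere and is SNC nowhere (Example~\ref{ex:cheese}).
\end{itemize}

Section~\ref{sec:pre} collects definitions and tools, and Section~\ref{sec:opt} recalls the consequences of directional subregularity. Section~\ref{sec:suff} proves the sufficient conditions and Section~\ref{sec:nec} their converses. Section~\ref{sec:FJ} treats local minimizers, and Section~\ref{sec:con} concludes.

\subsection*{Notation}
All spaces are real, and $X$ and $Y$ are always Asplund. The closed unit ball of $Z$ is $\B_Z$. Products carry the sum norm, and $|\cdot|$ is the norm of $\R^n$ or $\ell^2$. We write $\ws$ for weak$^*$ convergence and $\nabla$ for the Fr\'echet derivative, and $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. A space is weakly compactly generated (WCG) if it is the closed span of a weakly compact set. Separable spaces and reflexive spaces are WCG.

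\section{Preliminaries}\label{sec:pre}

Throughout, $\bar x\in\Omega$, $\bar y:=P(\bar x)$, $u\in X$, and the Hadamard directional derivative
\begin{equation}\label{eq:v}
  v:=\lim_{t\downarrow0,\,u'\to u}\frac{P(\bar x+tu')-\bar y}{t}
\end{equation}
is assumed to exist.

\subsection{Normal Cones, Coderivatives and Subdifferentials}
Let $\Gamma$ be a closed subset of an Asplund space $Z$, and let $\bar z\in\Gamma$. The contingent cone $T(\bar z;\Gamma)$ consists of those $h$ for which $\bar z+t_kh_k\in\Gamma$ with some $t_k\downarrow0$ and $h_k\to h$. The Fr\'echet normal cone and the directional limiting normal cone are
\begin{align*}
 \Nh(\bar z;\Gamma)&:=\{z^*\mid \ip{z^*}{z-\bar z}\le o(\|z-\bar z\|)\text{ for }z\in\Gamma\},\\
 N(\bar z;\Gamma;h)&:=\{z^*\mid \exists\,t_k\downarrow0,\ h_k\to h,\ z_k^*\ws z^*:\ z_k^*\in\Nh(\bar z+t_kh_k;\Gamma)\},
\end{align*}
where $\Nh$ is empty outside $\Gamma$. The cone $N(\bar z;\Gamma;0)$ is the usual limiting normal cone and contains all the directional ones. The directional subdifferential $\partial f(\bar x;u)$ is obtained in the same way from the Fr\'echet subdifferential $\widehat\partial f$. Finally,
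\[
 D^*P(\bar x;u)(y^*):=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\gph P;(u,v))\}.
\]

Closed subspaces and finite products of Asplund spaces are Asplund, and bounded sequences in the dual of an Asplund space have weak$^*$ convergent subsequences. Besides these facts and Ekeland's principle, we use the fuzzy sum rule \cite[Theorem~2.33]{M} in the following form.

\begin{lemma}\label{lem:fuzzy}
Let $\bar z$ be a local minimizer of $S+\varphi$ on $\Gamma$, where $S$ is $C^1$ and $\varphi$ is locally Lipschitz. For every $\eta>0$ there are $z\in\Gamma$ and $z'\in Z$ within $\eta$ of $\bar z$, together with $z^*\in\Nh(z;\Gamma)$ and $\zeta^*\in\widehat\partial\varphi(z')$, such that $\|\nabla S(z)+\zeta^*+z^*\|\le\eta$.
\end{lemma}

The next lemma is \cite[Lemma~3.4 and Remark~3.7]{MY}.

\begin{lemma}\label{lem:decouple}
Let $(x_k^*,-y_k^*)\in\Nh((x_k,r_k);\gph G)$ and $s_k:=P(x_k)-r_k$. Then
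\[
 y_k^*\in\Nh(s_k;\Lambda),\qquad (x_k^*,-y_k^*)\in\Nh((x_k,P(x_k));\gph P).
\]
Suppose also that $t_k\downarrow0$, $(x_k-\bar x)/t_k\to u$, $r_k/t_k\to0$ and $(x_k^*,y_k^*)\ws(x^*,y^*)$. Then $(s_k-\bar y)/t_k\to v$, $y^*\in N(\bar y;\Lambda;v)$ and $x^*\in D^*P(\bar x;u)(y^*)$.
\end{lemma}

\begin{proof}
Restrict the defining inequality to the points $(x_k,P(x_k)-s)$ with $s\in\Lambda$, and to the points $(x,P(x)-s_k)$ with $x\in X$. The remaining claims follow from \eqref{eq:v}.
\end{proof}

\subsection{Directional Subregularity and Normal Compactness}

\begin{definition}[Directional metric subregularity \cite{G13}]
A multifunction $F:X\rightrightarrows Y$ with $0\in F(\bar x)$ is \emph{subregular in the direction $u$} (at $(\bar x,0)$) if there are $\kappa,\delta>0$ such that
\[
 \dist(\bar x+h,F^{-1}(0))\le\kappa\dist(0,F(\bar x+h))
\]
whenever $\|h\|\le\delta$ and $\big\|\|u\|h-\|h\|u\big\|\le\delta\|h\|\|u\|$.
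\end{definition}

If $t_n\downarrow0$ and $u_n\to u$, then $t_nu_n$ is eventually an interior point of this set of vectors $h$. Moreover, subregularity fails if and only if there are points $\xi_n=\bar x+t_nu_n$ with $t_n\downarrow0$, $u_n\to u$ and
\begin{equation}\label{eq:fail}
 \dist(\xi_n,F^{-1}(0))>n\dist(0,F(\xi_n)).
\end{equation}
To put violating points $\xi_n$ in this form, take $t_n=\|\xi_n-\bar x\|/\|u\|$ if $u\ne0$, and $t_n=\|\xi_n-\bar x\|^{1/2}$ if $u=0$.

\begin{definition}[Directional normal compactness]\label{def:snc}
\begin{enumerate}[(i)]
\item The set $\Lambda$ is \emph{SNC at $\bar y$ in the direction $v$} if $\|y_k^*\|\to0$ whenever $t_k\downarrow0$, $v_k\to v$, $y_k^*\in\Nh(\bar y+t_kv_k;\Lambda)$ and $y_k^*\ws0$. For $v=0$ this is ordinary SNC at $\bar y$.
\item The mapping $P$ is \emph{PSNC off its level set in the direction $u$} if $\|y_k^*\|\to0$ whenever $x_k=\bar x+t_ku_k$, $t_k\downarrow0$, $u_k\to u$, $P(x_k)\ne\bar y$ and
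\[
 (x_k^*,-y_k^*)\in\Nh((x_k,P(x_k));\gph P),\qquad \|x_k^*\|\to0,\qquad y_k^*\ws0 .
\]
\end{enumerate}
\end{definition}

Without the restriction $P(x_k)\ne\bar y$, property (ii) is the directional PSNC of \cite[Definition~4.6]{MY}. The restriction makes no difference when $v\ne0$.

\section{Directional Optimality Conditions}\label{sec:opt}

The optimality condition under study is the \emph{directional Fritz John condition}: there are $\alpha\ge0$ and $y^*\in N(\bar y;\Lambda;v)$, not both zero, such that
\begin{equation}\label{eq:FJ}
 0\in\alpha\,\partial f(\bar x;u)+D^*P(\bar x;u)(y^*).
\end{equation}
The first term is omitted when $\alpha=0$. The corresponding calculus rule is the \emph{preimage rule}
\begin{equation}\label{eq:pre}
 N(\bar x;\Omega;u)\subset D^*P(\bar x;u)\big(N(\bar y;\Lambda;v)\big).
\end{equation}

\begin{definition}
The direction $u$ is \emph{critical} \cite{G13} if there are $x_k=\bar x+t_ku_k$ with $t_k\downarrow0$, $u_k\to u$, $f(x_k)\le f(\bar x)+o(t_k)$ and $\dist(P(x_k),\Lambda)=o(t_k)$.

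The point $\bar x$ is \emph{limit-stationary in the direction $u$} if there are $t_k\downarrow0$, $u_k\to u$ and $\varepsilon_k\downarrow0$ such that $x_k=\bar x+t_ku_k\in\Omega$ is a local minimizer of $f+\varepsilon_k\|\cdot-x_k\|$ on $\Omega$.
\end{definition}

The following facts are essentially known; see \cite[Theorem~7]{G13}, \cite[Theorem~3.8]{MY} and \cite[Theorem~2.6]{MY2}. We include the short proofs.

\begin{proposition}\label{prop:basic}
\begin{enumerate}[\rm(i)]
\item If $\bar x$ is limit-stationary in the direction $u$, then $0\in\partial f(\bar x;u)+N(\bar x;\Omega;u)$.
\item If $G$ is subregular in the direction $u$, then \eqref{eq:pre} holds.
\item If $G$ is subregular in a critical direction $u$ and $\bar x$ is a local minimizer, then \eqref{eq:FJ} holds with $\alpha=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:fuzzy} twice with tolerance $t_k/k$, as follows. The point $x_k$ has $0$ in the Fr\'echet subdifferential of the sum of $f$, $\varepsilon_k\|\cdot-x_k\|$ and the indicator of $\Omega$. The fuzzy sum rule \cite[Theorem~2.33]{M} separates these three terms. It gives a Fr\'echet subgradient of $f$ and a Fr\'echet normal to $\Omega$, at points within $2t_k/k$ of $x_k$, whose sum tends to zero. The subgradients are bounded, so a subsequence converges weak$^*$.

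(ii) Let $x_k^*\in\Nh(x_k;\Omega)$ with $x_k=\bar x+t_ku_k$, $t_k\downarrow0$, $u_k\to u$, $x_k^*\ws x^*$ and $\|x_k^*\|<M$. Then $x_k^*/M\in\widehat\partial\dist(\cdot,\Omega)(x_k)$ by \cite[Corollary~1.96]{M}. For large $k$ the error bound holds near $x_k$. Hence $(x_k,0)$ is a local minimizer on $\gph G$ of
\[
 (x,r)\mapsto-\ip{x_k^*}{x}+k^{-1}\|x-x_k\|+M\kappa\|r\|.
\]
Lemma~\ref{lem:fuzzy} gives Fr\'echet normals $(\tilde x_k^*,-y_k^*)$ to $\gph G$, at points within $t_k/k$ of $(x_k,0)$, with $\|\tilde x_k^*-x_k^*\|\to0$ and $(y_k^*)$ bounded. Pass to a weak$^*$ convergent subsequence and apply Lemma~\ref{lem:decouple}.

(iii) Criticality and subregularity give $\xi_k=\bar x+t_ku+o(t_k)\in\Omega$ and $\varepsilon_k\downarrow0$ with $f(\xi_k)\le f(\bar x)+\varepsilon_k^2t_k$. Ekeland's principle with radius $\varepsilon_kt_k$ shows that $\bar x$ is limit-stationary in the direction $u$. Now combine (i) and (ii).
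\end{proof}

\section{Sufficient Conditions for Directional Metric Subregularity}\label{sec:suff}

To treat pseudo-normality and quasi-normality together, we fix an \emph{unconditional decomposition} of $Y$. This is a family of bounded projections $\Pi_i$, indexed by $I=\{1,\dots,d\}$ or $I=\mathbb N$, such that $\Pi_i\Pi_j=0$ for $i\ne j$ and $y=\sum_i\Pi_iy$ unconditionally for every $y$. Every space has the trivial decomposition, which consists of the identity alone.

The operators $M_\theta:=\sum_i\theta_i\Pi_i$, $\theta\in[0,1]^I$, are uniformly bounded. Since finite sums of vectors from the blocks are dense, it follows that
\begin{equation}\label{eq:M}
 \theta^k\to\theta\text{ coordinatewise}\quad\Longrightarrow\quad M_{\theta^k}y\to M_\theta y\quad\text{for all }y\in Y .
\end{equation}

We say that a sequence $(r_k)$ in $Y$ \emph{has the sign of} $y^*\in Y^*$ if, for every $i\in I$ with $\Pi_i^*y^*\ne0$,
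\begin{equation}\label{eq:sign}
 \ip{y^*}{\Pi_ir_k}>0\qquad\text{for all sufficiently large }k.
\end{equation}
The threshold for $k$ may depend on $i$.

\begin{definition}[Directional quasi-normality]\label{def:qn}
An \emph{abnormal multiplier} is a nonzero $y^*\in N(\bar y;\Lambda;v)$ with $0\in D^*P(\bar x;u)(y^*)$. The \emph{first-order sufficient condition for metric subregularity} (FOSCMS) holds in the direction $u$ if there is no abnormal multiplier.

\emph{Quasi-normality} holds in the direction $u$ if there is no abnormal multiplier $y^*$ admitting sequences $t_k\downarrow0$, $u_k\to u$, $s_k\to\bar y$ and $y_k^*\in\Nh(s_k;\Lambda)$ such that $y_k^*\ws y^*$ and the residuals $P(\bar x+t_ku_k)-s_k$ have the sign of $y^*$. For the trivial decomposition this property is called \emph{pseudo-normality}.
\end{definition}

For $Y=\R^d$, the coordinate decomposition and the trivial decomposition give the two notions of \cite[Definition~4.1]{BYZ}. Intermediate block decompositions of $\R^d$ were introduced in \cite{BCH}.

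The central result of this section needs no compactness assumption.

\begin{theorem}\label{thm:sign}
Let $F:X\rightrightarrows Y$ have closed graph, let $0\in F(\bar x)$, and suppose that $F$ is not subregular in the direction $u$. Then there are $t_k\downarrow0$, normals $(x_k^*,-y_k^*)\in\Nh((x_k,r_k);\gph F)$ and $y^*\in Y^*$ such that
\begin{gather}
 x_k\notin F^{-1}(0),\qquad \frac{x_k-\bar x}{t_k}\to u,\qquad \frac{r_k}{t_k}\to0,\qquad \|x_k^*\|\to0,\qquad \ip{y_k^*}{r_k}>0,\label{eq:seq}\\
 \|y_k^*\|=1,\qquad y_k^*\ws y^*,\qquad (r_k)\text{ has the sign of }y^*.\label{eq:seq2}
\end{gather}
\end{theorem}

The starting point is the usual variational argument, as in \cite{G11,G13}. We record it for an arbitrary equivalent norm, because the proof of the theorem changes the norm at every step.

\begin{lemma}\label{lem:norm}
Let $F$ be as in Theorem~\ref{thm:sign}, let $\gamma$ be an equivalent norm on $Y$, and let $\varepsilon>0$. Then there are $t\in(0,\varepsilon)$, a normal $(x^*,-y^*)\in\Nh((x,r);\gph F)$, a vector $q\ne0$ and $g^*\in\partial\gamma(q)$ such that, with $p^*:=g^*/\|g^*\|$,
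\begin{gather*}
 x\notin F^{-1}(0),\qquad \|x-\bar x-tu\|+\|r\|\le\varepsilon t,\qquad \ip{y^*}{r}>0,\\
 \|x^*\|+\|y^*-p^*\|\le\varepsilon,\qquad \|r-q\|\le\varepsilon\|q\|.
\end{gather*}
\end{lemma}

\begin{proof}
Let $a\|\cdot\|\le\gamma\le b\|\cdot\|$ with $a>0$. We may assume $\varepsilon<a/(3b)$. Take $\xi_n=\bar x+t_nu_n$ as in \eqref{eq:fail} with $n\ge2$, and put $d_n:=\dist(\xi_n,F^{-1}(0))\in(0,t_n\|u_n\|]$. Choose $\rho_n\in F(\xi_n)$ with $\gamma(\rho_n)<bd_n/n$.

Ekeland's principle gives $(\tilde x,\tilde r)\in\gph F$ with $\|\tilde x-\xi_n\|\le d_n/\sqrt n$ and $\gamma(\tilde r)\le\gamma(\rho_n)$ that minimizes
\[
 \gamma(r)+\frac b{\sqrt n}\big(\|x-\tilde x\|+\|r-\tilde r\|\big)
\]
on $\gph F$. In particular $\tilde x\notin F^{-1}(0)$, so $\tilde r\ne0$. By Lemma~\ref{lem:fuzzy} and the convex sum rule, for every $\eta>0$ there are $(x,r)\in\gph F$ within $\eta$ of $(\tilde x,\tilde r)$, a vector $q$ within $\eta$ of $\tilde r$, a subgradient $g^*\in\partial\gamma(q)$, and a Fr\'echet normal $(x_0^*,-y_0^*)$ at $(x,r)$, such that
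\[
 \max\{\|x_0^*\|,\|y_0^*-g^*\|\}\le b/\sqrt n+\eta .
\]
For small $\eta$ we have $q\ne0$, hence $\ip{g^*}{q}=\gamma(q)$ and $a\le\|g^*\|\le b$.

Divide the normal by $\|g^*\|$ and put $t:=t_n$. If $n$ is large and then $\eta$ is small, we have $x\notin F^{-1}(0)$, $t<\varepsilon$, and the three norm estimates. Finally,
\[
 \ip{y^*}{r}\ge\ip{p^*}{q}-\|r-q\|-\varepsilon\|r\|\ge(a/b-3\varepsilon)\|q\|>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
\textbf{Step 1: Norms that record the earlier residuals.}
We construct vectors $b_j\in\Pi_{i(j)}Y$ with $\|b_j\|\le2^{-j}$, finitely many at each stage. Suppose that $b_1,\dots,b_{n_k}$ are available at the start of stage $k$, where $n_1=0$. Put $E_ka:=\sum_{j\le n_k}a_jb_j$ and
\[
 \gamma_k(y):=\min_{a\in\R^{n_k}}\big\{k\|y-E_ka\|+|a|\big\}.
\]
Since $\|E_k\|\le1$, this is a norm with $\|\cdot\|\le\gamma_k\le k\|\cdot\|$. Apply Lemma~\ref{lem:norm} with $\gamma_k$ and $\varepsilon=1/k$, and give the resulting objects the index $k$. They satisfy \eqref{eq:seq}. Choose $z_k\in\B_Y$ with $\ip{p_k^*}{z_k}>1/2$.

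To finish stage $k$, append to the list $(b_j)$ sufficiently small positive multiples of
\[
 \Pi_ir_l\quad\text{and}\quad\Pi_iz_l\qquad(i\in I,\ i\le k,\ l\le k),
\]
each with the label $i(j)=i$. Zero vectors and repetitions are allowed, so $n_k\to\infty$.

Put $c_k:=E_k^*p_k^*$. We claim that
\begin{equation}\label{eq:alt}
 |c_k|\le1/k\qquad\text{or}\qquad q_k=\mu_kE_kc_k\ \text{ for some }\mu_k>0 .
\end{equation}
Let $a$ attain the minimum defining $\gamma_k(q_k)$. From $g_k^*\le\gamma_k$ we get $\|g_k^*\|\le k$ and $|E_k^*g_k^*|\le1$. The equality $\ip{g_k^*}{q_k}=\gamma_k(q_k)$ therefore forces
\[
 \ip{g_k^*}{q_k-E_ka}=k\|q_k-E_ka\|,\qquad \ip{E_k^*g_k^*}{a}=|a|.
\]
If $q_k\ne E_ka$, then $\|g_k^*\|=k$, which gives the first alternative. Otherwise $a\ne0$ and $E_k^*g_k^*=a/|a|$, which gives the second.

\textbf{Step 2: No block has the wrong sign.}
From now on, $k$ runs through a subsequence along which $p_k^*\ws p^*$. Then also $y_k^*\ws p^*$. Let
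\[
 I_0:=\{i\in I\mid \ip{p^*}{b_j}=0\text{ whenever }i(j)=i\}.
\]
By the choice of the vectors $b_j$,
\begin{equation}\label{eq:zero}
 \ip{p^*}{\Pi_ir_k}=\ip{p^*}{\Pi_iz_k}=0\qquad\text{for all }i\in I_0\text{ and all }k.
\end{equation}

Define $E:\ell^2\to Y$ by $Ea:=\sum_ja_jb_j$, put $c:=E^*p^*$, and extend $c_k$ by zeros. The $j$th coordinate of $c_k$ is bounded by $2^{-j}$ and tends to $\ip{p^*}{b_j}$. Hence $c_k\to c$ in $\ell^2$.

Let $i\notin I_0$. Then $c\ne0$, so the second alternative in \eqref{eq:alt} holds for large $k$. Since $\|r_k-q_k\|\le\|q_k\|/k$, we get $r_k/\mu_k\to Ec$ in norm. Consequently
\begin{equation}\label{eq:pos}
 \frac{\ip{p^*}{\Pi_ir_k}}{\mu_k}\to\ip{p^*}{\Pi_iEc}=\sum_{j:\,i(j)=i}\ip{p^*}{b_j}^2>0\qquad(i\notin I_0).
\end{equation}

\textbf{Step 3: Correction of the blocks in $I_0$.}
For $i\in I_0$, the functional $\Pi_i^*p^*$ may be nonzero although the pairing in \eqref{eq:sign} vanishes. We move each point slightly, so that either this pairing becomes positive or the block disappears from the limit.

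Fix $k$. Put $J_k:=\{i\in I_0\mid i\le k\}$ and $\Delta(x,r):=\|x-x_k\|+\|r-r_k\|$. Let $0<\varepsilon\le1/k$. For all sufficiently small $\delta\in(0,t_k/k]$, the Fr\'echet normal inequality gives
\[
 -\ip{x_k^*}{x-x_k}+\ip{y_k^*}{r-r_k}\ge-\varepsilon\Delta(x,r)\quad\text{on }\Gamma:=\gph F\cap\{\Delta\le\delta\}.
\]
Put $\eta:=\varepsilon\delta/(2k)$. Let $\phi(s):=s$ for $s\le0$ and $\phi(s):=\eta\tanh(s/\eta)$ for $s>0$. Then $\phi$ is $C^1$, $\phi\le\eta$ and $0\le\phi'\le1$. Define
\[
 S(x,r):=-\ip{x_k^*}{x-x_k}+\ip{y_k^*}{r-r_k}-\sum_{i\in J_k}\phi\big(\ip{p^*}{\Pi_ir}\big).
\]
The function $S+2\varepsilon\Delta$ vanishes at $(x_k,r_k)$ by \eqref{eq:zero}. On $\Gamma$ it is at least $\varepsilon(\Delta-\delta/2)$.

Ekeland's principle gives $\tilde z\in\Gamma$ with $(S+2\varepsilon\Delta)(\tilde z)\le0$ that minimizes $S+2\varepsilon\Delta+\varepsilon\|\cdot-\tilde z\|$ on $\Gamma$. Then $\Delta(\tilde z)\le\delta/2$, so $\tilde z$ is a local minimizer on $\gph F$. Lemma~\ref{lem:fuzzy} yields $(\hat x_k,\hat r_k)\in\Gamma$ and $(\hat x_k^*,-\hat y_k^*)\in\Nh((\hat x_k,\hat r_k);\gph F)$ with
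\begin{equation}\label{eq:new}
 \|\hat x_k^*-x_k^*\|\le4\varepsilon,\qquad \|\hat y_k^*-(y_k^*-M_{\theta^k}^*p^*)\|\le4\varepsilon .
\end{equation}
Here $\theta_i^k:=\phi'(\ip{p^*}{\Pi_i\hat r_k})$ for $i\in J_k$, and $\theta_i^k:=0$ otherwise. Since $\phi'=1$ on $(-\infty,0]$,
\begin{equation}\label{eq:theta}
 i\in J_k,\quad\theta_i^k<1\qquad\Longrightarrow\qquad\ip{p^*}{\Pi_i\hat r_k}>0 .
\end{equation}

The functionals $M_{\theta^k}^*p^*$ are bounded independently of $\varepsilon$ and $\delta$. By \eqref{eq:zero}, they vanish at $r_k$ and $z_k$. We may therefore take $\varepsilon$ and $\delta$ so small that $\ip{\hat y_k^*}{\hat r_k}>0$ and $\hat x_k\notin F^{-1}(0)$. We also require that $\ip{p^*}{\Pi_i\hat r_k}>0$ for each of the finitely many $i\le k$ with $\ip{p^*}{\Pi_ir_k}>0$. The corrected sequences then satisfy \eqref{eq:seq}.

\textbf{Step 4: The limit multiplier.}
Along a further subsequence, $\theta^k\to\theta$ coordinatewise. By \eqref{eq:M} and \eqref{eq:new},
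\[
 \hat y_k^*\ws y^*:=p^*-M_\theta^*p^*,\qquad \Pi_i^*y^*=(1-\theta_i)\Pi_i^*p^* .
\]
Let $\Pi_i^*y^*\ne0$, so that $\theta_i<1$. If $i\notin I_0$, then $\ip{p^*}{\Pi_i\hat r_k}>0$ for large $k$ by \eqref{eq:pos} and the choice of $\delta$. If $i\in I_0$, the same inequality follows from \eqref{eq:theta}. Thus $(\hat r_k)$ has the sign of $y^*$.

Finally, $(\hat y_k^*)$ is bounded, and
\[
 \|\hat y_k^*\|\ge\ip{\hat y_k^*}{z_k}\ge\ip{p_k^*}{z_k}-5/k\ge1/2-5/k .
\]
Pass to a subsequence along which these norms converge, and divide the normals by them. This gives \eqref{eq:seq} and \eqref{eq:seq2}.
\end{proof}

\begin{remark}
The idea of controlling normals by their values on finitely many vectors underlies the finite codimension property of Ioffe \cite{Ioffe}. In general Asplund spaces, sequential normal compactness does not provide one finite family that controls all normals \cite{FM}. Step~3 makes such a family unnecessary.
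\end{remark}

\begin{theorem}\label{thm:suff}
Suppose that $\Lambda$ is SNC at $\bar y$ in the direction $v$, or that $P$ is PSNC off its level set in the direction $u$. If quasi-normality holds in the direction $u$, then $G$ is subregular in the direction $u$. In particular, this is true for pseudo-normality.
\end{theorem}

\begin{proof}
Otherwise, apply Theorem~\ref{thm:sign} to $F=G$, and then Lemma~\ref{lem:decouple}. Since $x_k\notin\Omega$, we have $P(x_k)\ne\bar y$. As $\|y_k^*\|=1$, either compactness hypothesis excludes $y^*=0$. So $y^*$ is an abnormal multiplier, and the residuals $r_k=P(x_k)-s_k$ have its sign. This contradicts quasi-normality.
\end{proof}

Together with Proposition~\ref{prop:basic}(iii), this gives an enhanced Fritz John rule.

\begin{corollary}\label{cor:FJ}
Let $\bar x$ be a local minimizer of \eqref{eq:model}, let $u$ be critical, and assume one of the compactness hypotheses of Theorem~\ref{thm:suff}. Then either \eqref{eq:FJ} holds with $\alpha=1$, or there is an abnormal multiplier with sequences as in Definition~\ref{def:qn}.
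\end{corollary}

The sequences in Theorem~\ref{thm:sign} also satisfy $\ip{y_k^*}{r_k}>0$. Hence the proof of Theorem~\ref{thm:suff} recovers \cite[Corollaries~4.9 and~4.10]{MY} as well. The next example shows what is gained by using the limit multiplier.

\begin{example}\label{ex:linear}
Let $P=A\ne0$ be a bounded linear operator whose range is closed and has finite positive codimension. Let $\Lambda=\{0\}$, $\bar x=0$ and $u\in\ker A$. Then $P$ is PSNC. Every abnormal multiplier $y^*$ annihilates all residuals $Ax$, so pseudo-normality holds.

On the other hand, choose $h$ and $w^*$ with $\ip{w^*}{Ah}=1$, and put $u_k:=u+h/k$ and $y_k^*:=y^*+w^*/k$. Then $\ip{y_k^*}{A(t_ku_k)}=t_k/k^2>0$. Thus the condition of \cite[Definition~4.1]{MY} fails.
\end{example}

\section{Necessity of Directional Normal Compactness}\label{sec:nec}

We first fix the set and let the mapping vary. By a \emph{system} we mean a quadruple $(X,P,\bar x,u)$ with $X$ Asplund and $P:X\to Y$ continuous, such that $P(\bar x)=\bar y$ and \eqref{eq:v} holds for the prescribed $v$.

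\begin{theorem}\label{thm:main}
Let $\Lambda$ be a closed subset of an Asplund space $Y$, let $\bar y\in\Lambda$ and $v\in T(\bar y;\Lambda)$, and fix any unconditional decomposition of $Y$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\Lambda$ is SNC at $\bar y$ in the direction $v$.
\item For every system, quasi-normality in the direction $u$ implies subregularity in the direction $u$.
\item For every system, FOSCMS in the direction $u$ implies subregularity in the direction $u$.
\item For every system, FOSCMS in the direction $u$ implies the preimage rule \eqref{eq:pre}.
\item For every system and every locally Lipschitz $f$, the Fritz John condition \eqref{eq:FJ} holds whenever $\bar x$ is limit-stationary in the direction $u$.
\end{enumerate}
If {\rm(a)} fails, then {\rm(b)--(e)} fail for a single system with a linear objective. Its mapping $P$ can be chosen Lipschitz and everywhere Fr\'echet differentiable, with $\nabla P(\bar x)$ surjective and $x\mapsto\nabla P(x)h$ continuous for every $h$. If $Y$ is WCG, then $P$ can instead be chosen of class $C^1$, with $\nabla P(\bar x)$ of dense range.
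\end{theorem}

Operators with dense range are the classical obstruction to the existence of multipliers. We need one that is adapted to a given sequence of normals.

\begin{lemma}\label{lem:A}
Let $y_k^*\ws0$ in $Y^*$ and let $v\in Y$. For an Asplund space $W$ and a bounded operator $A_0:W\to Y$ with dense range, put
\[
 X:=W\times\R\times\R,\quad A(w,\sigma,\tau):=A_0w+\sigma v,\quad u:=(0,1,0),\quad e^*(w,\sigma,\tau):=\tau .
\]
Then $Au=v$, $A^*y_k^*\ws0$, and
\begin{equation}\label{eq:nomult}
 A^*y^*=\alpha e^*\quad\Longrightarrow\quad(\alpha,y^*)=(0,0).
\end{equation}
If $Y$ is WCG, then $W$ and $A_0$ can be chosen so that $\|A^*y_k^*\|\to0$.
\end{lemma}

\begin{proof}
Evaluating $A^*y^*=\alpha e^*$ at $(0,0,1)$ gives $\alpha=0$, and then $y^*=0$ by density. This proves \eqref{eq:nomult}.

Let $Y$ be WCG and put $Z:=\bigcap_k\ker y_k^*$. The quotient $Y/Z$ is WCG, and countably many functionals separate its points. Its weakly compact sets are therefore metrizable, so $Y/Z$ is separable. Choose $e_j\in\B_Y$ whose classes span a dense subspace of $Y/Z$. Put $W:=Z\times\ell^2$ and $A_0(z,a):=z+\sum_j2^{-j}a_je_j$. The range of $A_0$ is dense, and
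\[
 \|A^*y_k^*\|\le|\ip{y_k^*}{v}|+\sum_j2^{-j}|\ip{y_k^*}{e_j}|\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:suff} gives (a)$\Rightarrow$(b). The next three implications hold system by system. FOSCMS implies quasi-normality, so (b)$\Rightarrow$(c). Proposition~\ref{prop:basic}(ii) gives (c)$\Rightarrow$(d). For (d)$\Rightarrow$(e), take $\alpha=0$ if FOSCMS fails, and use Proposition~\ref{prop:basic}(i) and \eqref{eq:pre} otherwise. It remains to construct a system violating (e) when (a) fails.

\textbf{Step 1: The mapping.}
After passing to a subsequence and normalizing, we have points $s_k=\bar y+t_kv_k\in\Lambda$ with $v_k\to v$ and $0<t_{k+1}<t_k/4$, and unit normals $y_k^*\in\Nh(s_k;\Lambda)$ with $y_k^*\ws0$. Choose $z_k$ with $\ip{y_k^*}{z_k}=1$ and $\|z_k\|\le2$.

Take $X,A,u,e^*$ from Lemma~\ref{lem:A}. For the general assertion use $W=Y$ and the identity as $A_0$. For the WCG assertion use the special choice. Put
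\[
 \bar x:=0,\qquad x_k:=t_ku,\qquad \ell_k:=k^{-1}e^*-A^*y_k^* .
\]
Let $\chi:\R\to[0,1]$ be smooth, compactly supported in $(1/2,2)$, and equal to $1$ near $1$. For $x=(w,\sigma,\tau)$ define
\[
 P(x):=\bar y+Ax+\sum_kt_k\,\chi\Big(\frac\sigma{t_k}\Big)\Big[v_k-v+\frac1k\sin\Big(\frac{k\ip{\ell_k}{x-x_k}}{t_k}\Big)z_k\Big].
\]

\textbf{Step 2: Its regularity.}
The terms of the sum are supported in the disjoint slabs $\{t_k/2<\sigma<2t_k\}$, so $P$ is smooth where $\sigma\ne0$. The sum is $o(|\sigma|)$ uniformly in $(w,\tau)$. Hence $P$ is Fr\'echet differentiable on $\{\sigma=0\}$, with derivative $A$. Off the slabs we have $\nabla P=A$, and in the $k$th slab
\[
 \|\nabla P(x)h-Ah\|\le\|\chi'\|_\infty\big(\|v_k-v\|+2/k\big)\|h\|+2|\ip{\ell_k}{h}| .
\]
Since $\ell_k\ws0$, the derivative is bounded and $x\mapsto\nabla P(x)h$ is continuous for every $h$. In particular, $P$ is Lipschitz. With the WCG choice we have $\|\ell_k\|\to0$, so $P$ is $C^1$.

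The Fr\'echet normals to $\gph P$ over $x$ are the pairs $(\nabla P(x)^*y^*,-y^*)$. If $\xi_j\to0$ and $w_j^*\ws y^*$, then $\ip{w_j^*}{\nabla P(\xi_j)h}\to\ip{y^*}{Ah}$ for every $h$. Therefore
\begin{equation}\label{eq:cod}
 D^*P(0;u)(y^*)=\{A^*y^*\}.
\end{equation}

\textbf{Step 3: Failure of the multiplier rule.}
We have $P(x_k)=s_k$ and $\nabla P(x_k)h=Ah+\ip{\ell_k}{h}z_k$. It follows that $\nabla P(x_k)^*y_k^*=e^*/k$. For $x\in\Omega$ near $x_k$,
\[
 k^{-1}\ip{e^*}{x-x_k}=\ip{y_k^*}{P(x)-s_k}+o(\|x-x_k\|)\le o(\|x-x_k\|).
\]
With $f:=-e^*$, the point $x_k$ is thus a local minimizer of $f+k^{-1}\|\cdot-x_k\|$ on $\Omega$. Hence $0$ is limit-stationary in the direction $u$. By \eqref{eq:cod} and \eqref{eq:nomult}, inclusion \eqref{eq:FJ} forces $(\alpha,y^*)=(0,0)$.
\end{proof}

\begin{remark}
The continuity of $x\mapsto\nabla P(x)h$ implies that the mapping above is weak$^*$ strictly Lipschitzian, so it belongs to the class considered in \cite[Theorem~3.8]{MY}. Perturbations concentrated near a sequence of points were used by Gfrerer \cite{G11} to show that his sequential criterion is necessary for subregularity to survive $C^1$ perturbations. The construction above adapts that idea to produce a normal that has no multiplier.
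\end{remark}

\begin{remark}
The WCG hypothesis in the $C^1$ assertion is tied to the separable quotient problem. If $\dim Y=\infty$, then $\{0\}$ is not SNC, by the Josefson--Nissenzweig theorem. A $C^1$ system violating (c) for this set has a derivative with dense range, which is not surjective by the Lyusternik--Graves theorem. Such an operator exists only if $Y$ has an infinite-dimensional separable quotient \cite{SW}.
\end{remark}

We now fix the mapping and let the set vary. This is the form in which compactness is assumed in \cite{MY}.

\begin{theorem}\label{thm:map}
Let $P$ be Lipschitz near $\bar x$ and satisfy \eqref{eq:v}. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $P$ is PSNC off its level set in the direction $u$.
\item For every closed set $\Lambda\ni\bar y$, quasi-normality in the direction $u$ implies that $P-\Lambda$ is subregular in the direction $u$.
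\item For every closed set $\Lambda\ni\bar y$ with $N(\bar y;\Lambda;0)=\{0\}$, the mapping $P-\Lambda$ is subregular in the direction $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that (a) fails. Take sequences as in Definition~\ref{def:snc}(ii) with $\|y_k^*\|=1$. Put
\[
 y_k:=P(x_k),\qquad\rho_k:=\|y_k-\bar y\|>0,\qquad\varepsilon_k:=\|x_k^*\|+1/k .
\]
After passing to a subsequence, $\rho_{k+1}<\rho_k/4$ and $\varepsilon_k\le1/2$. Let $L$ be a Lipschitz constant of $P$ near $\bar x$. For all sufficiently small $\delta_k>0$, the inequality $\|x-x_k\|\le\delta_k$ implies
\begin{equation}\label{eq:one}
 \ip{y_k^*}{P(x)-y_k}\ge-\varepsilon_k\delta_k,\qquad\|P(x)-y_k\|\le L\delta_k .
\end{equation}
Let $O_k$ be the open set on which both convex functions
\begin{align*}
 g_k^-(y)&:=-\ip{y_k^*}{y-y_k}+\varepsilon_k\|y-y_k\|-(L+2)\varepsilon_k\delta_k,\\
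 g_k^+(y)&:=\ip{y_k^*}{y-y_k}+\varepsilon_k\|y-y_k\|-(2L+1)\delta_k
\end{align*}
are negative. Adding the two inequalities shows that $O_k\subset y_k+(\rho_k/4)\B_Y$ if $\delta_k$ is small enough. These closed balls are disjoint, do not contain $\bar y$, and accumulate only at $\bar y$. Put $\Lambda:=Y\setminus\bigcup_kO_k$.

By \eqref{eq:one}, $P$ maps $x_k+\delta_k\B_X$ into $O_k$, so $\dist(x_k,P^{-1}(\Lambda))\ge\delta_k$. Moving from $y_k$ in a direction that almost norms $-y_k^*$, we reach the boundary of $O_k$ within the distance $2(L+2)\varepsilon_k\delta_k$. This boundary lies in $\Lambda$. Hence $\dist(y_k,\Lambda)=o(\delta_k)$, and $P-\Lambda$ is not subregular in the direction $u$.

It remains to compute the normals. The set $\Lambda$ contains the spheres of radius $\rho_k/2$ about $\bar y$, so $\Nh(\bar y;\Lambda)=\{0\}$. Every other boundary point $y$ of $\Lambda$ lies on the boundary of some $O_k$. There $g_k^+$ or $g_k^-$ vanishes. Let $\zeta^*\in\pm y_k^*+\varepsilon_k\B_{Y^*}$ be a subgradient of that function at $y$. Near $y$, the half-space $\{\ip{\zeta^*}{\cdot-y}\ge0\}$ is contained in $\Lambda$. Thus $\Nh(y;\Lambda)\subset\R\zeta^*$.

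These functionals $\zeta^*$ have norm at least $1/2$. They tend weak$^*$ to zero as $y\to\bar y$, because then $k\to\infty$. Since weak$^*$ convergent sequences are bounded, $N(\bar y;\Lambda;0)=\{0\}$. So (c) fails.
\end{proof}

\section{Fritz John Conditions at Local Minimizers}\label{sec:FJ}

In Theorem~\ref{thm:main}(e), the reference point need not be a minimizer. We now ask what happens when the multiplier rule is required only at local minimizers.

\begin{definition}
Let $v\in T(\bar y;\Lambda)$. The set $\Lambda$ has the \emph{Fritz John property} at $\bar y$ in the direction $v$ if the following holds. For every system with $P$ of class $C^1$, and every locally Lipschitz $f$ that is strictly differentiable at $\bar x$, the Fritz John condition \eqref{eq:FJ} is satisfied whenever $\bar x$ is a local minimizer and $u$ is critical.
\end{definition}

For $\rho>0$, let $\omega(\rho)\in[0,1]$ be the least number such that
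\[
 \ip{y^*}{s'-s}\le\omega(\rho)\|y^*\|\,\|s'-s\|\quad\text{for }s,s'\in\Lambda\cap(\bar y+\rho\B_Y),\ y^*\in\Nh(s;\Lambda).
\]
We call $\Lambda$ \emph{subsmooth} at $\bar y$ if $\omega(\rho)\to0$ as $\rho\downarrow0$. This is the notion of \cite{ADT}, written with Fr\'echet normals. It covers convex sets, prox-regular sets and $C^1$ submanifolds.

\begin{theorem}\label{thm:subsmooth}
Let $Y$ be a WCG Asplund space, let $\Lambda$ be subsmooth at $\bar y$, and let $v\in T(\bar y;\Lambda)$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\Lambda$ is SNC at $\bar y$.
\item $\Lambda$ is SNC at $\bar y$ in the direction $v$.
\item $\Lambda$ has the Fritz John property at $\bar y$ in the direction $v$.
\end{enumerate}
In particular, {\rm(b)} and {\rm(c)} do not depend on the tangent direction.
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is clear, and Corollary~\ref{cor:FJ} gives (b)$\Rightarrow$(c). Suppose that (a) fails. There are $s_j\to\bar y$ and unit normals $y_j^*\in\Nh(s_j;\Lambda)$ with $y_j^*\ws0$. Choose $\tilde z_j$ with $\ip{y_j^*}{\tilde z_j}=1$ and $\|\tilde z_j\|\le2$. Take $X,A,u,e^*$ from Lemma~\ref{lem:A} with $\|A^*y_j^*\|\to0$.

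Put $t_j:=2^{-j}$ and $\varepsilon_j:=\omega(jt_j)^{1/2}+1/j$, so that $\varepsilon_j\to0$. We select a subsequence inductively, writing $z_1:=\tilde z_1$ and $z_j:=\tilde z_j-\ip{y_{j-1}^*}{\tilde z_j}\tilde z_{j-1}$, so that for $j\ge2$
\[
 \|A^*y_j^*\|+\frac{\|s_j-\bar y\|}{t_j}+|\ip{y_j^*}{\tilde z_{j-1}}|+|\ip{y_j^*}{z_{j-1}}|\le\frac{\varepsilon_j}j .
\]
Then $\|z_j\|\le6$, $\ip{y_j^*}{z_{j+1}}=0$ and $\ip{y_j^*}{z_j}\to1$.

Let $\chi:\R\to[0,1]$ be smooth, compactly supported in $(1/4,2)$, and equal to $1$ on $[1/2,1]$. For $x=(w,\sigma,\tau)$ put
\[
 P(x):=\bar y+Ax+\sum_j\varepsilon_jt_j\,\chi(\tau/t_j)\,z_j .
\]
This mapping is $C^1$, with $P(0)=\bar y$ and $\nabla P(0)=A$.

Fix $M>0$, and let $x$ satisfy $\tau\in[t_j/2,t_j]$ and $\|x\|\le M\tau$. Only the terms with indices $j-1$, $j$, $j+1$ contribute to $P(x)$. Hence, uniformly for such $x$,
\[
 \ip{y_j^*}{P(x)-s_j}=(1+o(1))\,\varepsilon_jt_j\qquad(j\to\infty).
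\]
Both $P(x)$ and $s_j$ lie within $Ct_j$ of $\bar y$, where $C$ does not depend on $j$. If $x$ is feasible and $j\ge C$, the same pairing is at most $2Ct_j\,\omega(jt_j)\le2C\varepsilon_j^2t_j$. This is impossible for large $j$. Since $M$ was arbitrary, the nondecreasing function
\[
 m(\rho):=\sup\big(\{0\}\cup\{\tau/\|x\|\mid x\in\Omega,\ 0<\|x\|\le\rho\}\big)
\]
tends to zero as $\rho\downarrow0$.

Put $f(x):=-\tau+\int_0^{2\|x\|}m(\rho)\,d\rho$. This function is Lipschitz and strictly differentiable at $0$, with derivative $-e^*$. On $\Omega\setminus\{0\}$ we have $f(x)\ge-\tau+\|x\|\,m(\|x\|)\ge0=f(0)$. The direction $u$ is critical, since $P(tu)=\bar y+tv$, $v\in T(\bar y;\Lambda)$ and $f(tu)=o(t)$. By \eqref{eq:nomult}, the Fritz John condition fails.
\end{proof}

Many sets that occur in applications are not subsmooth. Call $\Lambda$ \emph{thin} if $\Lambda+K$ has empty interior for every compact set $K\subset Y$. For convex sets, the negation of this property is one of the characterizations of compact epi-Lipschitz behavior in \cite{BLM}.

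\begin{theorem}\label{thm:thin}
Let $Y$ be separable, and let $\Lambda$ be closed and thin. Then the Fritz John property fails at every $\bar y\in\Lambda$ and in every direction $v\in T(\bar y;\Lambda)$. It fails for a problem with linear $f$ and $P$ of class $C^\infty$, in which $\alpha\nabla f(\bar x)+\nabla P(\bar x)^*y^*=0$ has no nonzero solution in $\R\times Y^*$.
\end{theorem}

\begin{proof}
Take $X,A,u,e^*$ as in Lemma~\ref{lem:A}, with $W=\ell^2$ and a compact operator $A_0$ of dense range. The set $C:=\Lambda-\bar y-\overline{A(\B_X)}$ is closed and thin.

Let $\mathcal E$ be the Fr\'echet space of $C^\infty$ curves $\psi:\R\to Y$ with $\psi(0)=\psi'(0)=0$. The sets
\[
 \mathcal E_j:=\{\psi\in\mathcal E\mid\psi([1/j,1])\cap C=\emptyset\}
\]
are open. They are also dense. Indeed, given $\psi$, there are arbitrarily small $z\notin C-\psi([1/j,1])$. Then $\psi+\chi z\in\mathcal E_j$, where $\chi$ is a fixed smooth function that vanishes near $0$ and equals $1$ on $[1/j,1]$.

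By Baire's theorem, some $\psi\in\mathcal E$ avoids $C$ on $(0,1]$. Put $P(x):=\bar y+Ax+\psi(\tau)$ and $f:=-e^*$. Every feasible $x\in\B_X$ has $\psi(\tau)\in C$, and hence $\tau\le0$. So $0$ is a local minimizer. The direction $u$ is critical as before, and \eqref{eq:nomult} completes the proof.
\end{proof}

The failure of SNC for pointwise constraints was studied in \cite{Meh}. Theorem~\ref{thm:thin} and the next example show that no choice of normal cone gives a general Fritz John rule for such sets.

\begin{example}
(i) Let $Y=L^p((0,1);\R^d)$ with $1<p<\infty$, and let $\Lambda=\{y\mid y(t)\in D\text{ a.e.}\}$, where $D\ne\R^d$ is nonempty and closed. Then $\Lambda$ is thin.

By translating $K$, it suffices to find arbitrarily small points outside $\Lambda+K$. Take $c\notin D$, put $\delta:=\dist(c,D)$, and let $h_1,\dots,h_N$ be a $\delta/2$-net of $K$. For $0<\theta<1/N$, let $E_j^n$ be the set of $t$ for which the fractional part of $nt$ lies in $[(j-1)\theta,j\theta)$. These sets have measure $\theta$, and their indicators tend weak$^*$ to $\theta$ in $L^\infty$ as $n\to\infty$. Hence $y_n:=\sum_j\mathbf 1_{E_j^n}(c+h_j)$ satisfies $\|y_n\|^p\to\theta\sum_j\|c+h_j\|^p$, which is small with $\theta$.

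Suppose that $y_n-h\in\Lambda$ with $h\in K$, and choose $j$ with $\|h-h_j\|\le\delta/2$. Then $\int_{E_j^n}|h-h_j|^p\ge\theta\delta^p$. By compactness, these integrals converge to $\theta\|h-h_j\|^p$ uniformly in $h\in K$. So $y_n\notin\Lambda+K$ for large $n$.

(ii) Let $Q$ be a closed convex cone in an infinite-dimensional separable Hilbert space, with polar $Q^\circ$. The complementarity set $\Lambda=\{(a,b)\in Q\times Q^\circ\mid\ip ab=0\}$ is thin. Indeed, by Moreau's decomposition, a point of $\Lambda$ is a continuous function of $a+b$. Thus $\Lambda+K$ meets each infinite-dimensional affine space $\{a+b=w\}$ in a compact set.
\end{example}

Finally, subsmoothness cannot be dropped from Theorem~\ref{thm:subsmooth}.

\begin{example}\label{ex:cheese}
Let $(q_j)$ be dense in $Y=\ell^2$. Whenever $q_j$ is outside the closed balls chosen so far, choose a closed ball with center $q_j$ and radius at most $1/j$ that is disjoint from them. Let $\Lambda$ be the complement of the union of the interiors of these balls. It contains all their boundary spheres.

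\emph{The set $\Lambda$ is SNC nowhere.} The closed balls are disjoint and have dense union. If a neighborhood of $\bar y\in\Lambda$ met only finitely many of them, then $\bar y$ would be interior to one of them. Hence some sequence of these balls, with centers $c_k$ and radii $\rho_k$, converges to $\bar y$. For the standard basis $(e_k)$ we have $-e_k\in\Nh(c_k+\rho_ke_k;\Lambda)$, and these unit normals tend weakly to zero.

\emph{The set $\Lambda$ has the Fritz John property at every point in the direction $0$.} Let $\bar x$ be a local minimizer. If $\nabla f(\bar x)=0$, take $(\alpha,y^*)=(1,0)$. Otherwise choose $h$ with $\nabla f(\bar x)h=-1$, and consider the cylinder
\[
 U:=\{\bar x+w+th\mid w\in\ker\nabla f(\bar x),\ \|w\|<\delta,\ |t|<\delta\}.
\]
For small $\delta$, strict differentiability shows that $f$ decreases in $t$ on $U$, and that $f<f(\bar x)$ where $t\ge\delta/2$. So the set $U\cap\{f<f(\bar x)\}$ is connected and has $\bar x$ in its closure. It consists of infeasible points, and therefore $P$ maps it into a single open ball, say with center $c$ and radius $\rho$.

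It follows that $\|\bar y-c\|=\rho$, and that $\bar x$ is a local minimizer of $f$ under the one inequality $\|P(x)-c\|^2\ge\rho^2$. The classical Fritz John rule gives $\alpha,\beta\ge0$, not both zero, such that \eqref{eq:FJ} holds with $y^*=\beta(c-\bar y)\in\Nh(\bar y;\Lambda)$.
\end{example}

\section{Conclusions}\label{sec:con}
Directional pseudo-normality and quasi-normality extend to all Asplund spaces with the sign condition on the limit multiplier. The only additional hypothesis they need is directional normal compactness, and this hypothesis is necessary, whether it is placed on the set or on a Lipschitz mapping. On the set, it is also necessary for the preimage rule and for the Fritz John rule at limit-stationary points. For the Fritz John rule at local minimizers, we have obtained a characterization only for subsmooth sets. Example~\ref{ex:cheese} shows that a characterization for arbitrary closed sets must involve a different condition, which we leave open.

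\end{document}
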